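# A Sharp Analysis of Model-Based Reinforcement Learning From Value-Preserving Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees only abstract states can learn an accurate abstract model by counting transitions. If the abstraction preserves optimal action values, the model being estimated also has the correct optimal policy, whichever ground states produced the data. We ask how long optimistic model-based learning takes when both facts hold. We answer this for UCBVI with a Hoeffding bonus, with horizon $H$ and $K$ episodes. Up to logarithms and factors subexponential in $H$, its worst-case regret on problems of subexponential size is $\min_{1/2\le p\le1}p^{-H}K^p$. The regret can therefore stay essentially linear for $e^H$ episodes, and it eventually grows as $2^H\sqrt K$. The lower bound holds in a stationary MDP with one start state, for an abstraction that preserves the values of every policy. We obtain the corresponding law for models that favor recent samples: the exponent is determined by the Mellin transform of the sample weights. For weights of order $i^{\lambda-1}$ on the $i$-th sample, with $1\le\lambda\le H$, polynomial guarantees hold exactly when $\lambda=\Omega(H/\log H)$.

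## 1 Introduction

Tabular model-based reinforcement learning (MBRL) estimates transition probabilities from counts and plans optimistically in the estimate (Brafman & Tennenholtz, 2002; Strehl & Littman, 2008; Azar et al., 2017). State abstraction is a natural way to apply these methods to larger problems. The agent then receives an abstract state $\phi(s)$ in place of the state $s$. Starre et al. (2023) call this *RL from Abstracted Observations* (RLAO).

Their analysis identifies what the counts estimate in RLAO. The empirical model concentrates around an abstract MDP in which each ground state is weighted by how often it has occurred in the data. These weights, written $\omega_X$, change as the agent changes its policy. The changes are harmless when merged states have similar transitions, and in that case Starre et al. obtain guarantees for R-MAX. They propose abstractions based on $Q^*$, and other MBRL algorithms, as directions for extension.

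An abstraction that preserves $Q^*$ exactly looks like the easiest such extension. Every choice of weights gives an abstract MDP with the right optimal values, so changes in $\omega_X$ cannot change the solution being estimated. Our question is: *by how much can these changes delay learning?*

We show that the count-based learner always has sublinear regret, and we determine the worst-case delay. Each step of the horizon can apply one more running average to the agent's past overestimates. Hardy's inequality limits the effect of such averages, which gives our upper bound. Our main technical result is that a stationary MDP can attain Hardy's constant in almost every layer at once, even though the agent recomputes all values before every episode.

The same analysis covers recency-weighted models, so it also measures what is gained by forgetting old data. Section 3 states the matching bounds. Section 4 evaluates them for counts, windows and polynomial weights.

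## 2 Background

### 2.1 Model-Based RL

We consider a finite episodic MDP whose states are arranged in layers $1,\dots,H$. Every episode begins in the same state $s_0$, and each state has its own finite action set. An action gives a deterministic reward $R(s,a)\ge0$ and then, at random, leads to the next layer or ends the episode. The end of an episode, written $\bot$, is observed and has value zero. The rewards along any path sum to at most one.

An agent that follows policy $\pi_k$ in episode $k$ *loses* $V^*(s_0)-V^{\pi_k}(s_0)$ in that episode. Its regret $\mathrm{Reg}(K)$ is the total loss in the first $K$ episodes. Without abstraction, UCBVI has regret at most $\sqrt K$ times a polynomial in $H$, $\log K$ and the number of state-action pairs (Azar et al., 2017, Theorem 1).

### 2.2 State Abstraction

An abstraction $\phi$ merges states that share a layer and an action set. We write $\bar s$ for an abstract state, $x=(\bar s,a)$ for an abstract pair, and $d$ for an upper bound on the number of abstract pairs.

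**Definition 1** (Li et al., 2006; Abel et al., 2016). An abstraction has *$Q^*$-error $\eta$* if $|Q^*(s,a)-Q^*(s',a)|\le\eta$ for all $a$ whenever $\phi(s)=\phi(s')$. It is a *$Q^\pi$-irrelevance abstraction* if $\phi(s)=\phi(s')$ implies $Q^\pi(s,a)=Q^\pi(s',a)$ for every policy $\pi$ and action $a$.

The second condition implies the first with $\eta=0$. Our upper bound assumes only the first, while our lower bounds satisfy the second.

### 2.3 What the Empirical Model Estimates

A weighting $\omega$ gives each abstract pair a distribution over its ground states. Averaging rewards and transitions with these weights defines an abstract MDP $\bar M_\omega$. If $\eta=0$, backward induction shows that every $\bar M_\omega$ has optimal action values $Q^*$.

Let $\bar T_Y(\cdot|x)$ be the empirical distribution of the first $n$ abstract successors of $x$. Let $\omega_X$ be the empirical distribution of the ground states from which they were drawn. Starre et al. (2023, Theorem 2) prove that
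$$\Pr\big(\|\bar T_Y(\cdot|x)-\bar T_{\omega_X}(\cdot|x)\|_1>\epsilon\big)\le 2^{|\bar S|}e^{-n\epsilon^2/8}.$$

## 3 MBRL From Value-Preserving Abstractions

### 3.1 The General Approach

We allow the model to weight samples by their order of arrival.

**Definition 2.** A *profile* is a probability density $w$ on $[0,1]$ with $\lambda=\sup w<\infty$. Draw $U\sim w$ and then $I_n=1+\mathrm{Binomial}(n-1,U)$. The weight of the $i$-th of $n$ samples is
$$\alpha_n^i=\Pr(I_n=i)=\int_0^1\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}w(u)\,du\ \le\ \frac\lambda n.\tag{1}$$

These are the weights of a Hausdorff mean (Hardy, 1943). The profile $w\equiv1$ gives $\alpha_n^i=1/n$, which is the count-based model $\bar T_Y$.

**Algorithm 1 (UCBVI from abstracted observations).** Set $Q_0\equiv1$. Before episode $k$, process the layers from last to first. An unvisited pair keeps the value 1. For a pair $x$ with samples $(r_1,\bar s'_1),\dots,(r_n,\bar s'_n)$, set
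$$Q_k(x)=\min\Big\{Q_{k-1}(x),\ \sum_{i=1}^n\alpha_n^i\big(r_i+V_k(\bar s'_i)\big)+\frac{\beta}{\sqrt n}\Big\},\tag{2}$$
where $V_k(\bar s)=\max_aQ_k(\bar s,a)$ and $V_k(\bot)=0$. Then follow a greedy policy, with ties broken in any way that depends on earlier episodes.

We call the second argument of the minimum the *backup*. Throughout, $\beta$ is any number with
$$\beta^2\ge2\lambda\ln(2dHK).\tag{3}$$
For $w\equiv1$, equation (2) is the UCBVI-CH update of Azar et al. (2017), written for normalized returns and an observed terminal state.

### 3.2 Why an Accurate Model Is Not Enough

Suppose the first $n_0$ samples of $x$ lead to a state whose value is overestimated by $v$. Suppose that afterwards the agent reaches $x$ only through a ground state from which the episode ends. After $n$ samples, the count-based model still passes an overestimate of $vn_0/n$ to $x$.

There is no estimation error here, since $\bar T_Y=\bar T_{\omega_X}$ at $x$. Yet the agent is drawn toward a state that it no longer reaches, so its visits cannot correct that state's value. They can only dilute the old samples. During this dilution, the pairs before $x$ collect samples that may later have to be diluted in turn.

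### 3.3 A Guarantee Using Hardy's Inequality

The cost of repeated dilution depends on the profile through
$$\kappa(\theta)=\int_0^1u^{-\theta}w(u)\,du,\qquad \mathcal R_w(H,K)=\min_{0\le\theta\le1/2}\kappa(\theta)^HK^{1-\theta}.$$

**Theorem 1.** *For every profile, every MDP and every abstraction with $Q^*$-error $\eta$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le H^2\beta\sqrt{5d\ln(eK)}\;\mathcal R_w(H,K)+H(H+2)\eta K+1.$$

The proof is in Appendix B. The agent does not need to know $\eta$, and the number of ground states does not appear.

### 3.4 The Guarantee Has the Right Exponent

The proof of Theorem 1 replaces the current value of each stored successor by its value at the time the sample was collected. This appears to discard the whole benefit of replanning. Our main result shows that the exponent cannot be improved.

**Theorem 2.** *For every profile $w$ there is a constant $C$ with the following property. Let $H\ge C$, $F=e^{C\sqrt H\ln H}$, $d\ge F$ and $K\ge20\beta^2$. There are an MDP with at most $F$ ground state-action pairs and a $Q^\pi$-irrelevance abstraction for which Algorithm 1 has*
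$$\mathbb E\,\mathrm{Reg}(K)\ge\mathcal R_w(H,K)/F.$$

For $\eta=0$, $d=\lceil F\rceil$ and the smallest admissible $\beta$, the two theorems differ by a factor $e^{O(\sqrt H\ln H)}\ln(eK)$.

The proof, in Appendices C and D, combines three devices.

1. A *selector* uses the agent's own bonuses to make it choose a sequence of actions on a prescribed schedule. The ground state remembers the chosen action. This moves $\omega_X$ although the MDP is stationary.
2. A *latch* is a state that retains an old overestimate once the agent stops visiting it.
3. Latches occupy layers in which no averaging takes place, so they must be rare if the exponent is to be sharp. Between latches we use layers whose abstract states are diluted at geometrically separated speeds. Each such state is diluted while its successors are still nearly unchanged.

## 4 An Illustration: Counts, Windows and Polynomial Weights

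For the count-based model, $\kappa(\theta)=1/(1-\theta)$, and minimizing over $\theta$ gives
$$\mathcal R_w(H,K)=\begin{cases}K,&K\le e^H,\\[2pt] (e\ln K/H)^H,&e^H\le K\le e^{2H},\\[2pt] 2^H\sqrt K,&K\ge e^{2H}.\end{cases}$$

In general, the linear phase ends at $K=e^{\mu H}$, where $\mu=\mathbb E\ln(1/U)$. The table gives three cases. In the second, the edge of the window is smoothed over $O(\sqrt n)$ samples by (1).

| Model | Profile | End of linear phase | $\mathcal R_w$ for large $K$ |
|---|---|---|---|
| All samples equally | $1$ | $e^H$ | $2^H\sqrt K$ |
| Most recent half | $2\cdot\mathbf 1\{u\ge1/2\}$ | $(e/2)^H$ | $(4-2\sqrt2)^H\sqrt K$ |
| Polynomial weights | $\lambda u^{\lambda-1}$ | $e^{H/\lambda}$ | $(1-\frac1{2\lambda})^{-H}\sqrt K$ |

The threshold $e^{\mu H}$ is already approached by MDPs of polynomial size.

**Theorem 3.** *For every profile $w$ and every $0<\mu'<\mu$ there is a constant $C$ with the following property. Let $H\ge C$, $d\ge H^C$ and $20\beta^2\le K\le e^{\mu'H}$. There are an MDP with at most $H^C$ ground pairs and a $Q^\pi$-irrelevance abstraction such that, with probability at least $1-3/H$, Algorithm 1 loses at least $H^{-C}$ in at least half of the first $K$ episodes.*

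UCBVI on the ground states of this MDP has regret $\mathrm{poly}(H,\log K)\sqrt K$. Thus an abstraction that preserves all values can turn polynomial learning time into exponential learning time. Conversely, fix $\mu'>\mu$ and let $d$ and $\beta$ be polynomial in $H$. Theorem 1 with $\eta=0$ shows that the average loss over $e^{\mu'H}$ episodes is exponentially small.

Every fixed profile has $\mu>0$, so the amount of forgetting must grow with the horizon. The next theorem determines the necessary rate for polynomial weights.

**Theorem 4.** *Let $w(u)=\lambda u^{\lambda-1}$, where $\lambda\in[1,H]$ may depend on $H$.*

*(a) If $\eta=0$, then $\mathbb E\,\mathrm{Reg}(K)\le e^{H/\lambda}H^2\beta\sqrt{5dK\ln(eK)}+1$.*

*(b) There is an absolute constant $C$ for which the conclusion of Theorem 3 holds whenever $H\ge C$, $d\ge H^C$ and $20\beta^2\le K\le e^{H/(2\lambda)}$.*

*Consequently, a regret bound $\mathrm{poly}(H,d,\beta,\log K)\sqrt K$ holds for all abstractions with $\eta=0$ if and only if $\lambda=\Omega(H/\log H)$.*

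The proof is in Appendix E. This model is simple to maintain: on the $n$-th visit, update the reward and transition estimates with step size $\lambda/(n+\lambda-1)$ in place of $1/n$.

## 5 Related Work

**MBRL With Abstraction.** The closest work is Starre et al. (2023), from which we take the setting and the weighting $\omega_X$. Their performance guarantee assumes that merged states have similar transitions, so our lower bounds do not contradict it. Their concentration argument has recently been used for offline policy improvement (arXiv:2612.34767). Abel et al. (2018) show that R-MAX can lose its guarantee under an approximate $Q^*$ abstraction. R-MAX freezes each estimate after a fixed number of samples, whereas our learner keeps updating. To our knowledge, neither a regret bound for UCBVI under $Q^*$-preservation alone nor its exact exponent has been published.

**Value-Based Methods.** Q-learning converges under exact value-preserving abstractions when exploration is sufficient (Li et al., 2006; Majeed & Hutter, 2018). Jiang et al. (2017) and Dong et al. (2019) give polynomial guarantees that include exploration. Our lower bounds therefore concern a family of algorithms on problems known to be learnable. Sun et al. (2019) prove a separation in the opposite direction, in favor of model-based methods, for a different class of problems.

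**Step Sizes.** The step size $1/n$ can make Q-learning exponentially slow (Even-Dar & Mansour, 2003). Jin et al. (2018) avoid this with the step size $(H+1)/(H+n)$, which Dong et al. (2019) carry over to aggregated states. Our upper bound adapts their recursion over earlier visits, and Theorem 4(a) applies their remedy to a model. The lower bounds need a different mechanism. Q-learning stores old values, and is slow with step size $1/n$ even without abstraction. Algorithm 1 stores transitions and recomputes their values.

**Forgetting in MBRL.** Discarding old transitions has been studied experimentally as a response to changes in the environment (Rahimi-Kalahroudi et al., 2023; Yang et al., 2026). In our examples the environment never changes.

## 6 Discussion and Future Work

Our lower bounds concern episodic problems and the bonus $\beta/\sqrt n$. They hold for every $\beta$ satisfying (3), including the larger values suggested by the abstract $L_1$ inequality, but the hard MDP may depend on $\beta$ and $K$. We have not proved them for variance-dependent bonuses or for posterior sampling.

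The constructions use large action sets, and we have not optimized the degrees of their polynomials. We also make no claim that the term $H^2\eta K$ in Theorem 1 is optimal. It would be useful to know the exponent when the number of abstract states per layer is a fixed constant.

## 7 Conclusion

We determined how much the changing weights of an abstract model can slow down optimistic planning. With a value-preserving abstraction, the count-based learner has sublinear regret, but its worst-case learning time has exponent $H$ in base $e$, and its eventual regret carries a factor $2^H$. Recency weighting changes these bases by an explicit formula. For polynomial weights, efficient learning requires most of the weight to lie on the latest $O(\log H/H)$ fraction of the samples.

## A Well-Known Results

**Lemma 1 (Azuma–Hoeffding).** *Suppose each martingale difference $X_i$ lies, given the past, in an interval of length $\alpha_i$, where the $\alpha_i$ are constants. Then $\Pr(|\sum_iX_i|>t)\le2\exp(-2t^2/\sum_i\alpha_i^2)$.*

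We use this together with $\sum_i(\alpha_n^i)^2\le\lambda/n$, which follows from (1).

**Lemma 2 (Chernoff bound for adapted events).** *Let $A_i$ be adapted events with conditional probabilities $P_i$, and let $0<\epsilon\le1$. With probability at least $1-2e^{-t}$, for all $k$,*
$$\Big|\sum_{i\le k}(\mathbf 1_{A_i}-P_i)\Big|\le\epsilon\sum_{i\le k}P_i+t/\epsilon.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp(\pm\epsilon\sum_i(\mathbf 1_{A_i}-P_i)-\epsilon^2\sum_iP_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 3 (Hardy, 1943).** *For $q>1$ and a nonnegative sequence $(a_i)$, the sequence $A_n=\sum_{i\le n}\alpha_n^ia_i$ satisfies $\|A\|_q\le\kappa(1/q)\|a\|_q$.*

*Proof.* For fixed $u$, the matrix $\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$ has row sums 1 and column sums $1/u$. By Jensen's inequality its norm on $\ell_q$ is at most $u^{-1/q}$. Integrate against $w$ using Minkowski's inequality. ∎

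## B Proof of Theorem 1

Define $\bar Q(\bar s,a)=\max_{s\in\bar s}Q^*(s,a)$, $\bar V(\bar s)=\max_a\bar Q(\bar s,a)$ and $\bar V(\bot)=0$. Both $\bar Q-Q^*$ and $\bar V-V^*$ take values in $[0,\eta]$.

**Concentration.** Let $(s_i,a,r_i,s'_i)$ be the ground transition at the $i$-th visit to $x$. The variables $r_i+V^*(s'_i)-Q^*(s_i,a)$, set to zero if that visit never occurs, are martingale differences with conditional range at most one. By Lemma 1, (3) and a union bound, with probability at least $1-1/(HK)$,
$$\Big|\sum_i\alpha_n^i\big(r_i+\bar V(\bar s'_i)\big)-\bar Q(x)\Big|\le\frac\beta{\sqrt n}+\eta\tag{4}$$
for every $x$ and every count $n\le K$ that is reached. We work on this event.

**Optimism.** Put $\eta_h=(H-h+1)\eta$. Backward induction over layers, using (2) and (4), gives $Q_k(x)\ge\bar Q(x)-\eta_h$ for all $k$ and all $x$ in layer $h$.

Let $x_{k,h}$ be the pair visited in layer $h$ of episode $k$, and define
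$$\Delta_{k,h}=\big(Q_k(x_{k,h})-\bar Q(x_{k,h})-\eta_h\big)_+\le1.$$
Set $\Delta_{k,h}=0$ if the episode has already ended. Because the policy is greedy, the visited ground pair $(s,a)$ satisfies
$$V^*(s)-Q^*(s,a)\le V_k(\phi(s))+\eta_h-\bar Q(x_{k,h})+\eta\le\Delta_{k,h}+2\eta_h+\eta.\tag{5}$$

**Recursion.** Suppose $x_{k,h}$ was previously visited in episodes $k_1<\dots<k_n$. Values never increase, and the policy in episode $k_i$ was greedy. Hence
$$V_k(\bar s'_i)-\bar V(\bar s'_i)\le V_{k_i}(\bar s'_i)-\bar V(\bar s'_i)\le\Delta_{k_i,h+1}+\eta_{h+1}.$$
Together with (2) and (4), this gives
$$\Delta_{k,h}\le\min\{1,2\beta/\sqrt n\}+\sum_{i=1}^n\alpha_n^i\Delta_{k_i,h+1},\tag{6}$$
where the right side is 1 if $n=0$.

Fix $\theta\in(0,1/2]$, put $q=1/\theta$, and take $\ell_q$ norms over $k\le K$. The first terms in (6) are at most one, and their squares sum to at most $\Sigma=5d\beta^2\ln(eK)$. Their $\ell_q$ norm is therefore at most $\Sigma^\theta\le\sqrt\Sigma$.

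For the second terms, apply Lemma 3 to the visits of each pair separately. Different pairs in one layer are visited in disjoint sets of episodes, so
$$\|\Delta_{\cdot,h}\|_q\le\sqrt\Sigma+\kappa(\theta)\|\Delta_{\cdot,h+1}\|_q.$$
Since $\kappa(\theta)\ge1$, we get $\|\Delta_{\cdot,h}\|_q\le H\kappa(\theta)^H\sqrt\Sigma$. Hölder's inequality gives
$$\sum_{k,h}\Delta_{k,h}\le H^2\sqrt\Sigma\,\kappa(\theta)^HK^{1-\theta},$$
and this also holds trivially for $\theta=0$.

The expected regret equals the expected sum of the left sides of (5). We have $\sum_h(2\eta_h+\eta)=H(H+2)\eta$, and the failure of (4) contributes at most one. ∎

## C Making the Agent Follow a Schedule

From now on $H$ is sufficiently large. We repeatedly use two consequences of (2). First, a pair with at most $n$ samples has value at least $\min\{1,\beta/\sqrt n\}$. Second, a lower bound that is at most one and nonincreasing in $k$ holds for $Q_k(x)$ if it holds for every backup at $x$.

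### C.1 Latches

A *latch* is an unmerged state with one *stop* action and $D$ *go* actions. Stopping gives a reward $R_0\le1/2$ and ends the episode. Every go action gives reward zero and leads to the same successor $\bar s'$. Unless stated otherwise, $R_0=0$.

**Lemma 4.** *Let $v\in[0,1]$, and suppose $V_k(\bar s')\ge v$ in every episode $k\le K$ in which the latch is visited.*

*(a) If $v\ge R_0$, at most $n/D+5\beta^2$ of the first $n$ visits choose stop.*

*(b) If $R_0=0$, the latch has value at least $v(1-v^2/\beta^2)$ in every episode $k\le K$.*

*Proof.* (a) Suppose stop is chosen when it has $i>4\beta^2$ samples. Its value is at most $R_0+\beta/\sqrt i<1$. A go action with $i'$ samples has value at least $\min\{1,R_0+\beta/\sqrt{i'}\}$. Every go action therefore has $i'\ge i$, so $i\le n/D$. The number of stops is at most $\max\{4\beta^2,n/D\}+1$.

(b) Assume $v>0$. Stop can be chosen only while it has at most $\beta^2/v^2$ samples. Its count never exceeds $\beta^2/v^2+1$, so its value stays at least $v(1+v^2/\beta^2)^{-1/2}$. ∎

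### C.2 The Selector

Fix an integer $J\ge H$, a number $\delta\in[1/J,1]$ and a number $K_0\ge J^{30}\beta^2$. Put
$$D=J^{25},\qquad K_j=K_0e^{j\delta}\quad(j\in\mathbb Z),$$
and assume $K\le K_J$. *Slot $j$* is the interval $(K_{j-1},K_j]$. For real $k$, let $\mathrm{len}_j(k)$ be the length of its intersection with $(0,k]$. Let $n_k(\cdot)$ count visits in episodes up to $k$.

A *body* is a zero-reward part of an MDP made of $J$ disjoint *lanes*, with the following properties.

- Each lane has one entry state, and all entry states are merged into an abstract state $z$.
- Each state has a single action or is a latch.
- From a latch onward all transitions are deterministic, and each state that comes after a latch has exactly one predecessor.

The *clock* is an unmerged state with $D$ actions, each of which ends the episode with reward zero. Define $u(k)=2\beta\sqrt{D/k}$ and
$$p_j=\tfrac14-jJ^{-6},\qquad r_1=0,\qquad r_{j+1}=r_j+J^{-6}u(K_j).$$

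The *selector* is an unmerged state with actions $j=1,\dots,J$. Action $j$ gives reward $r_j$. It enters lane $j$ with probability $1/2$, moves to the clock with probability $p_j$, and otherwise ends the episode. Since $u(K_0)\le1$, we have $r_j\le jJ^{-6}$. The optimal value of the selector is $r_J$.

For a state $s$ in lane $j$, let $\rho(s)$ be the probability of visiting $s$ when action $j$ is selected and stop is never chosen.

**Lemma 5 (Schedule).** *Suppose there are at most $d$ ground pairs, and run $K$ episodes starting from the selector. With probability at least $1-3/H$, all of the following hold.*

*(a) Lane $j$ is never selected after episode $K_{j+1}$.*

*(b) For every state $s$ in lane $j$ and every real $k\in[0,K]$,*
$$|n_k(s)-\rho(s)\,\mathrm{len}_j(k)|\le10J^{-3}\rho(s)k+2K_0.$$

*(c) In every episode $k\le K$, the selector has value at least $r_J+V_k(z)/2$.*

*Proof.* **The good event.** We require that, for each selector action with $n\le K$ samples, the estimated probabilities of reaching $z$ and the clock are both accurate to $\beta/(2\sqrt n)$. By Lemma 1 this fails with probability at most $4JKe^{-\beta^2/(2\lambda)}\le2/H$.

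We also require the conclusion of Lemma 2, with $\epsilon=J^{-5}$ and $t=\beta^2$, for the visits to every ground state. This fails with probability at most $2de^{-\beta^2}\le1/H$.

**The clock.** A clock action with more than $\beta^2$ samples is chosen only if its count is minimal. The counts of the clock actions thus differ by at most $\beta^2+1$. Before episode $k>K_0$, the clock has been visited $\frac k4(1\pm O(J^{-5}))$ times. Its smallest count is therefore $\frac k{4D}(1\pm O(J^{-5}))$. With $\zeta=J^{-4}$, its value $u_k$ satisfies
$$u(ke^{\zeta})\le u_k\le u(ke^{-\zeta}).\tag{7}$$

**The selector.** Put $\Lambda_j(u)=r_j+p_ju$. If action $j$ has $n$ samples, its backup lies in
$$\Lambda_j(u_k)+V_k(z)/2+[0,\,2\beta/\sqrt n].$$
The left endpoint is at most $3/4$ and is nonincreasing in $k$. It is therefore a lower bound on the action's value, which proves (c). Moreover, if $j$ is chosen when it has $n\ge1$ samples, then
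$$\Lambda_i(u_k)-\Lambda_j(u_k)\le2\beta/\sqrt n\quad\text{for all }i.\tag{8}$$

By construction, $\Lambda_{j+1}(u)-\Lambda_j(u)=J^{-6}(u(K_j)-u)$. Consider a choice of $j$ in an episode $k>K_0$.

- Call it *late* if $k\ge K_je^{2\zeta}$. Then $j<J$, and by (7) the left side of (8) for $i=j+1$ is at least $J^{-10}u(K_j)/4$. Thus $n\le16J^{-5}K_j\le\zeta K_j$.
- Call it *early* if $k\le K_{j-1}e^{-2\zeta}$. Then $j>1$, and the left side for $i=j-1$ is at least $J^{-6}\big(u(ke^\zeta)-u(ke^{2\zeta})\big)\ge J^{-10}u(k)/4$. Thus $n\le\zeta k$.

Any other choice of a lane outside its slot occurs within a factor $e^{2\zeta}$ of one of $K_0,\dots,K_J$. Hence the number of episodes in $(K_0,k]$ whose lane differs from their slot is at most
$$J(\zeta k+1)+(J+1)(4\zeta k+1)\le8J^{-3}k.\tag{9}$$

If $K_j\le K$, then by time $K_j$ lane $j$ has been selected at least $K_j/(2J)-1-8J^{-3}K_j>\zeta K_j$ times. Late choices are therefore impossible, which proves (a).

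**The body.** By (9), the number of selections of lane $j$ up to time $k$ differs from $\mathrm{len}_j(k)$ by at most $K_0+8J^{-3}k+1$. If no latch precedes $s$, its conditional visit probability is $\rho(s)$ when its lane is selected, and zero otherwise. Lemma 2 then gives (b) with the smaller error $9J^{-3}\rho(s)k+K_0+1+J^5\beta^2$.

Otherwise, trace $s$ back to the first latch $s^\circ$ on its path. Then $\rho(s^\circ)=\rho(s)$, and Lemma 4(a) with $v=0$ gives
$$0\le n_k(s^\circ)-n_k(s)\le H\big(n_k(s^\circ)/D+5\beta^2\big).$$
This fits within the remaining error allowed in (b). ∎

**Lemma 6 (From values to losses).** *Let $0<g\le1/4$ and $K\ge20\beta^2$. Suppose the conclusions of Lemma 5 imply $V_k(z)\ge2g$ for all $k\le K$. Add a start state that is a latch with $R_0=r_J+g$ and whose go actions lead to the selector. With probability at least $1-3/H$, at least half of the first $K$ episodes lose at least $g$.*

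*Proof.* Episodes that stop at the start state add no data below it. The other episodes therefore form a run from the selector, which we extend to length $K$ if necessary. By Lemma 5(c), the selector has value at least $R_0$ throughout. Lemma 4(a) allows at most $K/D+5\beta^2\le K/2$ stops. Every other episode loses at least $R_0-r_J=g$. ∎

In both constructions below, only body states are merged. They have a single action and value zero under every policy, so the abstraction is a $Q^\pi$-irrelevance abstraction.

### C.3 Which Sample a Backup Uses

The weighted sum in (2) is an expectation over the index $I_n$ of Definition 2, with the data held fixed. Write $\xi=\ln(1/U)$, and let $\Xi_\ell$ be a sum of $\ell$ independent copies of $\xi$.

**Lemma 7.** *Let $Z\ge\max\{\lambda,2\}$ and $n\ge Z^{20}$, and mark at most $Z^{-5}n$ samples. With probability at least $1-2Z^{-3}$, sample $I_n$ is unmarked, $U\ge Z^{-4}$, and $I_n\le(1+Z^{-2})Un$.*

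*Proof.* By (1), the sample is marked with probability at most $Z^{-4}$. Also $\Pr(U<Z^{-4})\le Z^{-3}$. Finally, $\mathbb E(I_n/n-U)^2\le1/n$, so $|I_n/n-U|>Z^{-6}$ has probability at most $Z^{-8}$. ∎

## D Proofs of Theorems 2 and 3

Both theorems follow from one construction.

**Proposition 1.** *Let $B,L\ge2$ and $y\ge1$ be integers, and set*
$$m=\Big\lfloor\frac{H-3}{L+2}\Big\rfloor,\qquad G=\frac{e^y}{4HLy},\qquad\gamma=\Pr\Big(\Xi_L\ge\frac{B}{B-1}y+4\Big).$$
*Assume $m\ge1$, $G\ge\lambda H$ and $\gamma>0$. Let $Z\ge\max\{H,\lambda,B^L,e^y,1/\gamma\}$ be an integer, and put $J=HyZ^8$. Suppose*
$$d\ge J^{28},\qquad K_0\ge J^{30}\beta^2,\qquad20\beta^2\le K\le K_0G^m.$$
*If $H$ exceeds an absolute constant, there are an MDP with at most $J^{28}$ ground pairs and a $Q^\pi$-irrelevance abstraction with the following property. With probability at least $1-3/H$, at least half of the first $K$ episodes lose at least*
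$$g=\frac{\gamma^m\beta}{8J^2\sqrt{K_0}}.$$

### D.1 Construction

Use the selector with $\delta=Z^{-8}$. Then $K_J=K_0e^{Hy}\ge K$. For $1\le\ell\le L$, group the slots into *ticks* by setting
$$\tau_\ell(j)=\lceil j/B^{L-\ell}\rceil,\qquad\delta_\ell=B^{L-\ell}\delta.$$
Slot $j$ belongs to tick $\tau_\ell(j)$ of level $\ell$, and a tick has length $\delta_\ell$ in logarithmic time. Since $yL\le(\ln Z)(\log_2Z)\le Z$, we have $(yL+2)\delta_\ell=O(Z^{-6})$.

The body consists of blocks $b=m,\dots,1$. Block $b$ begins with one ground state in each lane, and these are merged into a *hub* $z_b$. The entry of the body is $z_m$. After the last block comes a hub $z_0$, which ends the episode.

After its hub, a block has $L+1$ layers, called levels $L+1,L,\dots,1$ in the order visited. Level $\ell\le L$ contains abstract states called *cells*, labeled $(\ell,c)$ for $1-yL\le c<\tau_\ell(J)$. From the hub in lane $j$, the environment draws one of the following deterministic paths. Each path has its own ground states.

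- **A path of type $t$**, for $1\le t\le yL$, has probability $\nu(e^{t/L}-e^{(t-1)/L})$. Its state at level $L+1$ is a latch. Its state at level $\ell\le L$ belongs to cell $(\ell,\tau_\ell(j)-t)$. After level 1 the episode ends.
- **A seed path for cell $(\ell,c)$** has probability $\nu\delta_\ell$. Its state at level $\ell$ belongs to that cell, and its other states are unmerged. It contains no latch. After level 1 it continues to hub $z_{b-1}$ in lane $j$.

Here $\nu$ is the normalizing constant. The sum of $\delta_\ell$ over all cells of a block is at most $L(Hy+1)\le2HLy\le e^y/2$. Hence $e^{-y}/2\le\nu\le2e^{-y}$, and the total seed probability $\sigma$ is at most $1/G$. The ground states of $z_b$ have $\rho=\rho_b:=\sigma^{m-b}/2$.

With the start state of Lemma 6, there are $3+m(L+2)\le H$ layers. The latches in the body contribute $mJyL(D+1)\le2J^{27}$ pairs, and the total is at most $J^{28}$.

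### D.2 Proof of Proposition 1

Assume the conclusions of Lemma 5. Put
$$N_0=J^4K_0,\qquad v_b=(1-5/H)^b\gamma^b\beta/\sqrt{N_0}.$$
We prove by induction on $b$ that
$$V_k(z_b)\ge v_b\quad\text{for all }k\le K.\tag{10}$$
Since $m\le H/4$, we have $v_m\ge\gamma^mv_0/4=2g$. Lemma 6 then completes the proof.

**Step 1: small counts.** If $\rho_bk<J^3K_0$, summing Lemma 5(b) over lanes shows that $z_b$ has at most $N_0$ visits. So does every pair in its block, and all these pairs have value at least $v_0$. As $\rho_0K\le K_0$, this proves (10) for $b=0$.

Now let $b\ge1$ and assume (10) for $b-1$. It suffices to bound backups in episodes with
$$\rho_bk\ge J^3K_0.\tag{11}$$

**Step 2: the samples of a cell.** Let $j(k)$ be the slot containing $k$. The *age* of cell $(\ell,c)$ in episode $k$ is $a=\tau_\ell(j(k))-c$. Suppose $a\le yL+1$ and (11) holds, and put
$$n^*=\rho_b\nu\delta_\ell k\ge\rho_bk/(2Z^9).$$

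The cell contains at most two ground states per lane, one on a seed path and at most one on a typed path. At any time up to $k$, their errors in Lemma 5(b) sum to at most
$$2J(10J^{-3}\rho_bk+2K_0)=O(Z^{-7})n^*.$$
Seeds alone show that the cell has $n\ge n^*/2\ge Z^{20}$ samples.

Call a typed sample from lane $j$ *premature* if it was collected before slot $j$ began. Since $\mathrm{len}_j(K_{j-1})=0$, there are $O(Z^{-7})n^*$ premature samples. Every other sample of type $t$ was collected when the cell had age at least $t$.

Suppose $a\ge1$. By (11), the ticks $c+1,\dots,c+a$ all lie after $K_0$. Their endpoints are $k(1\pm O(Z^{-6}))$, and their lengths are $\delta_\ell k(1\pm O(Z^{-6}))$. Up to these relative errors, the main terms in Lemma 5(b) are $n^*$ for the seeds, and $n^*(e^{t/L}-e^{(t-1)/L})$ for type $t$ once tick $c+t$ is complete. The sum telescopes, giving
$$\begin{aligned}\#\{\text{samples collected at age}\le t\}&=n^*e^{t/L}(1\pm O(Z^{-6}))\qquad(0\le t<a),\\ n&\le n^*e^{a/L}(1+O(Z^{-6})).\end{aligned}\tag{12}$$

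**Step 3: the value of a cell.** Define the nonincreasing functions
$$f_\ell(a)=\Pr\big((1-1/B)(L\Xi_\ell-3\ell)\ge a\big),\qquad f_0(a)=\mathbf 1\{a\le0\}.$$
We claim that a level-$\ell$ cell of age $a\le yL+1$ has value at least
$$v_{b-1}\big(f_\ell(a)-2\ell Z^{-3}\big).\tag{13}$$
Ages increase with time, so it is enough to check backups under (11). We use induction on $\ell$.

Mark the premature samples and consider the event of Lemma 7. If sample $I_n$ is a seed, its successor is $z_{b-1}$ or lies on an unmerged deterministic path to $z_{b-1}$. That successor has value at least $v_{b-1}$. If $a\le0$, every unmarked sample is a seed.

Otherwise the sample has a type $t$ with $1\le t\le a$. Lemma 7 and (12) give
$$I_n\le(1+2Z^{-2})\,n^*e^{(a-L\xi)/L}.$$
Put $t^*=\max\{0,\lceil a-L\xi\rceil+1\}$. The sample was collected at age at most $t^*$. This is immediate if $t^*\ge a$, and otherwise follows from (12) and $e^{1/L}\ge1+1/Z$. As the sample is not premature, $t\le t^*$, and so $a-t\ge L\xi-2$.

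Let $j$ be the sample's lane. For $\ell>1$, its successor is the cell $(\ell-1,\tau_{\ell-1}(j)-t)$. We have $\tau_\ell(j(k))-\tau_\ell(j)=a-t$ and $\tau_{\ell-1}=\lceil\tau_\ell/B\rceil$. The successor's current age is therefore at most $t+\lceil(a-t)/B\rceil$. This is at most $a$, so the induction hypothesis applies. It also satisfies
$$t+\Big\lceil\frac{a-t}B\Big\rceil\le a-(1-1/B)(a-t-1)\le a':=a-(1-1/B)(L\xi-3).\tag{14}$$
For $\ell=1$ the successor is $\bot$, and (14) gives $a'\ge1$, so $f_0(a')=0$.

In all cases, on the event of Lemma 7, the successor has value at least $v_{b-1}(f_{\ell-1}(a')-2(\ell-1)Z^{-3})$. Outside that event its value is nonnegative. Since $\mathbb Ef_{\ell-1}(a')=f_\ell(a)$, taking expectations proves (13).

**Step 4: latches and the hub.** By Lemma 5(a), the latch of type $t$ in lane $j$ is visited only when $j(k)\le j+1$. Its successor $(L,j-t)$ then has age at most $yL+1$. We have $f_L(yL+1)\ge\gamma$ and $2LZ^{-3}\le2\gamma/H$. By (13) and Lemma 4(b), every latch in the block has value at least
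$$(1-1/N_0)(1-2/H)\gamma v_{b-1}$$
in all $K$ episodes.

Each lane has at most $2LJ$ seed paths in the block. Apply Lemma 5(b) to their first states and to the hub. Under (11), the fraction of hub samples that begin a seed path is at most $\sigma+O(Z^{-7})$. By (1), their total weight is at most $\lambda/G+O(Z^{-6})\le2/H$. All other samples lead to latches. The backup at $z_b$ is thus at least
$$(1-2/H)^2(1-1/N_0)\gamma v_{b-1}\ge v_b.$$
This proves (10). ∎

### D.3 Proof of Theorem 2

Constants may now depend on $w$. The function $\psi=\ln\kappa$ is the cumulant generating function of $\xi$. It is smooth and strictly convex on $(-\infty,1)$, with $\psi'(0)=\mu>0$.

Let $\theta$ attain the minimum in $\mathcal R_w$, and put $\chi=\psi'(\theta)$ and $\mathcal I=\theta\chi-\psi(\theta)\ge0$. Then $\chi$ is the point of $[\mu,\psi'(1/2)]$ nearest to $(\ln K)/H$. Considering the two endpoints and the interior separately gives
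$$\mathcal R_w(H,K)=Ke^{-H\mathcal I}\min\big\{1,\sqrt{e^{\chi H}/K}\big\}.\tag{15}$$

Choose $L=\lceil\sqrt H\rceil$, $B=H$ and $y=\lfloor\chi L\rfloor$. For large $H$, $\gamma\ge\Pr(\Xi_L\ge\chi L+5)$.

Tilt the law of $\xi$ by $e^{\theta\xi-\psi(\theta)}$. The tilted law has mean $\chi$. Uniformly over $\theta\in[0,1/2]$, its variance is bounded away from zero and its third moment is bounded. By the Berry–Esseen theorem, for a sufficiently large constant $C'$, the tilted probability of $\Xi_L\in[\chi L+5,\chi L+C']$ is $\Omega(L^{-1/2})$. Undoing the tilt gives
$$\gamma=\Omega\big(L^{-1/2}e^{-L\mathcal I}\big).$$

For large $H$ we may therefore take $Z=H^L$, and $G\ge\lambda H$ holds. Since $mL=H-O(\sqrt H)$,
$$J=e^{O(\sqrt H\ln H)},\qquad\gamma^m\ge e^{-H\mathcal I-O(\sqrt H\ln H)},\qquad G^m\ge e^{\chi H-O(\sqrt H\ln H)}.$$

Apply Proposition 1 with $K_0=\max\{J^{30}\beta^2,K/G^m\}$. As $\beta\ge1$,
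$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{gK}4\ge\frac{K\gamma^m}{32J^{17}}\min\big\{1,\sqrt{G^m/K}\big\}.$$
Comparing with (15) proves the theorem. ∎

### D.4 Proof of Theorem 3

Fix $\chi\in(\mu',\mu)$ and an integer $B\ge2$ with $\chi B/(B-1)<\mu$. Put $L=\lceil C'\ln H\rceil$ and $y=\lfloor\chi L\rfloor$.

Chernoff's bound gives $1-\gamma\le e^{-\Omega(L)}$, and we have $\ln G\ge\chi L-(1+o(1))\ln H$. For a sufficiently large constant $C'$ and all large $H$, it follows that
$$\gamma^m\ge\tfrac12,\qquad G\ge\lambda H,\qquad G^m\ge e^{\mu'H}.$$
We can take $Z$, and hence $J$, polynomial in $H$. Proposition 1 with $K_0=J^{30}\beta^2$ gives $g\ge1/(16J^{17})$. ∎

## E Proof of Theorem 4

Part (a) follows from Theorem 1, because $\kappa(1/2)=(1-\frac1{2\lambda})^{-1}\le e^{1/\lambda}$.

For part (b), use the selector with $J=H^9$, $\delta=H^{-8}$ and $K_0=J^{30}\beta^2$. Then $K\le K_J$. Let $m=\lfloor(H-3)/2\rfloor$.

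Each lane is a deterministic path through hubs $z_m,\dots,z_0$, with a latch between consecutive hubs. The hubs are merged across lanes, and $z_0$ ends the episode. Including the start state of Lemma 6, there are at most $H$ layers and $J^{28}$ ground pairs.

Assume the conclusions of Lemma 5. Put $N_0=J^4K_0$, $v_0=\beta/\sqrt{N_0}=J^{-17}$ and
$$f_b(k)=\Pr\big(\Xi_b-b/H\ge\ln(k/N_0)\big).$$
We show by induction on $b$ that, for all $k\le K$,
$$V_k(z_b)\ge v_0\big(f_b(k)-3bH^{-3}\big).\tag{16}$$
For $k\le N_0$ the bonus alone gives $V_k(z_b)\ge v_0$. This also settles $b=0$.

Let $b\ge1$ and $k>N_0$. By Lemma 5(b), $n_{k'}(z_b)=k'/2\pm O(J^{-2}k)$ for all $k'\le k$. Moreover, only $O(J^{-2}k)$ samples were collected before the slot of their lane began. Mark these samples and apply Lemma 7 with $Z=H$.

With probability at least $1-2H^{-3}$, sample $I_n$ is unmarked and was collected by time $(1+2H^{-2})Uk$. Its lane $j$ then satisfies
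$$K_{j+1}=e^{2\delta}K_{j-1}\le Uke^{1/H}.$$
Its successor is a latch that is never visited after $K_{j+1}$, by Lemma 5(a). By the induction hypothesis and Lemma 4(b), that latch has value at least
$$v_0\big(f_{b-1}(Uke^{1/H})-3(b-1)H^{-3}-1/N_0\big).$$
Since $\mathbb Ef_{b-1}(Uke^{1/H})=f_b(k)$, taking expectations proves (16).

For this profile, $\lambda\Xi_m$ is a sum of $m$ standard exponential variables. As $K\le e^{H/(2\lambda)}$, for large $H$ we have
$$f_m(K)\ge\Pr(\lambda\Xi_m\ge m-1)\ge2/5,$$
by the central limit theorem. Hence $V_k(z_m)\ge v_0/4$ for all $k\le K$. Lemma 6 with $g=v_0/8$ proves (b).

Finally, if $\lambda=\Omega(H/\log H)$, the factor $e^{H/\lambda}$ in (a) is polynomial. Otherwise $K=\lfloor e^{H/(2\lambda)}\rfloor$ is superpolynomial along a sequence of horizons. Take $d=\lceil H^C\rceil$ and the smallest admissible $\beta$, which is polynomial in $H$. Part (b) then gives expected regret at least $K/\mathrm{poly}(H)$, which exceeds every polynomial multiple of $\sqrt K$. ∎
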